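# Rank bounds for the prolongation in the parameter-dependent multigrid method

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigrid methods in low-rank tensor formats usually employ prolongations of rank one, whereas convergence independent of the contrast of the diffusion coefficient calls for operator-dependent prolongations. This paper bounds the rank that such prolongations need. The setting is the Galerkin V-cycle with damped Jacobi smoothing for a finite difference model problem with $d$ parameters on disjoint subdomains. Convergence is required for every parameter value.

For a single coarsening step that removes a small fixed fraction of the unknowns, the worst-case rank is of exact order $d$. The lower bound assumes nothing about the sparsity or the scaling of the prolongation.

For several steps of standard coarsening in two dimensions with nine-point prolongations, the worst-case rank is exponential. An example with $O(\log d)$ levels and exponentially many grid points admits prolongations whose convergence factor is bounded away from one, independently of the contrast and the grid size. Every contrast-independent choice has rank at least $2^{d/16}$, although the operator and its inverse diagonal have rank at most $d+1$. The coefficients in both lower bounds vary on the scale of the finest grid.

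## 1 Introduction

A diffusion equation whose conductivity depends on parameters $p=(p_1,\dots,p_d)$ leads to a family of linear systems
$$A(p)\,u(p)=f(p).$$
The size of this family is exponential in $d$. Low-rank tensor formats make it possible to treat all systems at once, provided that every component of the solver has small rank.

Grasedyck, Klever, Löbbert and Werthmann [11] construct these components for the multigrid method. Their operator has CP rank at most $d+1$. For separated subdomains their smoother has rank linear in $d$, and their prolongation has rank one [11, Corollary 4.19]. Transfer operators of rank one are also used in [2, 6, 14]. In the experiments of [11] the parameters range over $[0,1]$. We ask whether the construction can be extended, at moderate rank, to a method whose convergence does not depend on the contrast of the coefficient.

For a single coefficient with large jumps, the classical remedy is a prolongation that depends on the operator [1, 4, 18]. Highly conductive regions produce small eigenvalues that the Jacobi method cannot remove [10], and the theory of algebraic multigrid describes the coarse spaces that remove them [7, 17]. Coarse spaces for parameter-dependent problems of high contrast are built by model reduction in [5]. We are not aware of an earlier lower bound on the tensor rank of a robust prolongation.

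One obstacle is that the multigrid method does not change when the coarse basis functions are multiplied by nonzero functions of $p$. Such factors can change the rank, so it is not enough to show that the usual interpolation weights are hard to approximate. Our lower bounds use quantities that are invariant under this scaling.

Section 2 fixes the model problem, and Section 3 provides two estimates for the convergence factor.

In Section 4 we study one coarsening step in $n$ space dimensions. For every geometry, a prolongation of CP rank at most $d+1$ removes the fraction $1/(2n+1)$ of the unknowns and gives uniform two-grid convergence. Conversely, with one parameter per grid point, every robust prolongation that removes a fixed fraction has rank $\Omega(d)$.

In Section 5 we study standard coarsening in two dimensions, with prolongations that have the sparsity pattern of bilinear interpolation and arbitrary weights. On a suitable geometry the necessary rank grows doubly exponentially with the number of levels, until it reaches $2^{\Theta(d)}$.

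## 2 Diffusion model problem

We discretize $-\nabla\cdot(\sigma\nabla u)=f$ on a cube with homogeneous Dirichlet conditions. The interior grid is $G_0=\{1,\dots,s\}^n$ with $s\ge2$, and $N=s^n$. We omit the factor $h^{-2}$, which does not affect the results. The stencil of [11, Theorems 4.1 and 4.3] then corresponds to
$$\langle A(p)u,u\rangle=\sum_{\{x,y\}}\frac{\sigma_x(p)+\sigma_y(p)}2\,(u_x-u_y)^2. \tag{1}$$
The sum runs over the grid edges, and $u$ vanishes at boundary points.

The grid points, including those on the boundary, are partitioned into sets $\Omega_0,\dots,\Omega_d$. On $\Omega_0$, which may be empty, $\sigma$ is a fixed function with values in $[1,\kappa]$. On $\Omega_\mu$ with $\mu\ge1$ we have $\sigma=p_\mu$. The parameter belongs to a finite product set $\mathcal I\subset[1,\kappa]^d$, and we call $\kappa>1$ the *contrast*. Thus
$$A(p)=A^{(0)}+\sum_{\mu=1}^d p_\mu A^{(\mu)}.$$

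**Definition 2.1 (Rank).** The *rank* of a family of matrices $P=(P(p))_{p\in\mathcal I}$ is
$$\operatorname{rk}(P):=\dim\operatorname{span}\{P(p):p\in\mathcal I\}.$$
Its *CP rank* is the least number of terms in a representation $P(p)=\sum_i f_{i,1}(p_1)\cdots f_{i,d}(p_d)\,P^{(i)}$.

Equivalently, $\operatorname{rk}(P)$ is the dimension of the space spanned by the entries of $P$ as functions of $p$. It is at most the CP rank, and it equals the hierarchical Tucker rank at the spatial leaf of any dimension tree. We prove lower bounds for $\operatorname{rk}$ and upper bounds for the CP rank, so the results apply to both formats.

The lower bounds use only two values per parameter.

**Definition 2.2 (Clusters).** Suppose that $\sigma$ takes values in $\{1,\kappa\}$. A point $x$ is *high* if $\sigma_x=\kappa$. An edge is *strong* if it has a high endpoint. A *cluster* is the vertex set of a connected component of the graph formed by the strong edges.

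Strong edges have weight at least $\kappa/2$ in (1), and all other edges have weight $1$. Writing $|\cdot|$ for the Euclidean norm, we obtain
$$\langle Az,z\rangle\le4n|z|^2\qquad\text{if $z$ is constant on every cluster.} \tag{2}$$

## 3 Multigrid method with parameter-dependent prolongations

We count levels from the finest one, $j=0$, to the coarsest one, $j=L\ge1$. For $1\le j\le L$ let $P_j(p)\in\mathbb R^{N_{j-1}\times N_j}$ have full column rank, where $N_0=N$. Suppressing $p$, we put
$$\Phi_0:=\mathrm{Id},\qquad \Phi_j:=P_1\cdots P_j,\qquad A_j:=\Phi_j^TA\Phi_j,\qquad D_j:=\operatorname{diag}(A_j).$$
The columns $\varphi_{j,y}$ of $\Phi_j$ are the basis functions of level $j$.

**Definition 3.1 (Convergence factor).** Choose damping factors $0<\omega_j\le1/\lambda_{\max}(D_j^{-1}A_j)$, which may depend on $p$, and let
$$T_j:=\omega_j\Phi_jD_j^{-1}\Phi_j^TA\quad(j<L),\qquad T_L:=\Phi_LA_L^{-1}\Phi_L^TA.$$
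For $\nu\ge1$ put
$$E:=(\mathrm{Id}-T_L)(\mathrm{Id}-T_{L-1})^\nu\cdots(\mathrm{Id}-T_0)^\nu,\qquad \rho(p):=\|E\|_A^2.$$

The V-cycle with $\nu$ Jacobi presmoothing steps, $\nu$ Jacobi postsmoothing steps and an exact coarsest solve has iteration matrix $E^*E$. Here the adjoint refers to $\langle u,v\rangle_A=\langle Au,v\rangle$. Hence $\rho(p)$ is the spectral radius of this V-cycle.

The damping range is that of [11, Theorem 3.6]. It implies $\omega_j\le1$, and $0\le T_j\le\mathrm{Id}$ in the energy inner product. No rank restriction is placed on the smoothers or on the coarsest solve.

The following estimates are standard in the theory of subspace corrections, cf. [3, 16]. We include their proofs in the form needed here.

**Lemma 3.2.**

(a) *Let $1\le\ell\le L$ and $\Phi_\ell^Tg=0$. Then, for every $z$,*
$$(1-\rho)\langle g,z\rangle^2\le4\nu\,\langle Az,z\rangle\sum_{j<\ell}\sum_y\frac{\langle g,\varphi_{j,y}\rangle^2}{\langle A\varphi_{j,y},\varphi_{j,y}\rangle}.$$

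(b) *Suppose that every $u$ has a decomposition $u=\sum_{j=0}^L\Phi_ju_j$ with*
$$\sum_{j<L}\omega_j^{-1}\langle D_ju_j,u_j\rangle+\langle A_Lu_L,u_L\rangle\le K\|u\|_A^2.$$
*Then $\rho\le1-1/(K(L+1)^2)$.*

*Proof.* Let $R_j:=\mathrm{Id}-(\mathrm{Id}-T_j)^\nu$ for $0\le j\le L$. Then $T_j\le R_j\le\nu T_j$ and $R_j\le\mathrm{Id}$. For a vector $u$ put $v_0=u$ and $v_{j+1}=(\mathrm{Id}-R_j)v_j$, so that $v_{L+1}=Eu$. We have
$$\delta:=\|u\|_A^2-\|Eu\|_A^2=\sum_j\langle(2R_j-R_j^2)v_j,v_j\rangle_A\ge\sum_j\langle R_jv_j,v_j\rangle_A. \tag{3}$$

(a) The Cauchy–Schwarz inequality and (3) give
$$\delta\le2\langle u,u-Eu\rangle_A=2\sum_j\langle u,R_jv_j\rangle_A\le2\sqrt\delta\,\Big(\sum_j\langle R_ju,u\rangle_A\Big)^{1/2}.$$
Therefore $(1-\rho)\|u\|_A^2\le\delta\le4\nu\sum_j\langle T_ju,u\rangle_A$. For $u=A^{-1}g$ the terms with $j\ge\ell$ vanish. Since $\omega_j\le1$ and $\langle g,z\rangle^2\le\|u\|_A^2\|z\|_A^2$, the claim follows.

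(b) Applying the Cauchy–Schwarz inequality to $\|u\|_A^2=\sum_j\langle\Phi_j^TAu,u_j\rangle$ yields $\|u\|_A^2\le K\sum_j\langle R_ju,u\rangle_A$. From $u=v_j+\sum_{i<j}R_iv_i$ and (3) we get
$$\langle R_ju,u\rangle_A^{1/2}\le\sum_{i\le j}\langle R_iv_i,v_i\rangle_A^{1/2}\le\sqrt{(L+1)\delta}.$$
Hence $\|u\|_A^2\le K(L+1)^2\delta$ for every $u$. ∎

## 4 Rank of a single prolongation

In this section $c$ and $C$, with or without indices, denote positive constants that depend only on $n$. We write $\mathbf 1_x$ and $\mathbf 1_Z$ for the indicator vectors of a point $x$ and a set $Z$. The set $Z^+$ consists of $Z$ and all its grid neighbors.

### 4.1 Upper bound

We apply ideal interpolation [7] on a set so sparse that each column has only one denominator, and then clear that denominator.

**Theorem 4.1.** *For every partition and every $\mathcal I$ there is a prolongation $P_1$ of CP rank at most $d+1$ with*
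$$N_1\le\Big(1-\frac1{2n+1}\Big)N,\qquad \operatorname{cond}_2P_1(p)\le C\kappa,$$
*such that the two-grid method ($L=1$) with $\omega_0=1/2$ satisfies $\rho(p)\le1/(e\nu)$ for all $p\in\mathcal I$.*

*Proof.* Divide the grid according to the residue of $x_1+2x_2+\dots+nx_n$ modulo $2n+1$, as for the perfect Lee code [9]. Let $F$ be a largest class. Every set $\{y\}^+$ contains at most one point of $F$.

The columns of $P_1$ are indexed by $y\in G_0\setminus F$. If $y$ has a neighbor $x\in F$, its column is
$$A_{xx}(p)\,\mathbf 1_y-A_{xy}(p)\,\mathbf 1_x.$$
Otherwise its column is $\mathbf 1_y$. All entries are affine in $p$, so the CP rank is at most $d+1$. The rows outside $F$ form a diagonal matrix with entries at least $1$, and $\|P_1\|_2\le C\kappa$. This bounds the condition number.

Each column $\varphi$ satisfies $(A\varphi)_x=0$ for all $x\in F$. By counting dimensions, the range of $\mathrm{Id}-T_1$ consists of the vectors $v$ supported in $F$. No two points of $F$ are adjacent, so $\langle D_0v,v\rangle=\|v\|_A^2$. Since $A\le2D_0$,
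$$\|(\mathrm{Id}-T_0)^\nu v\|_A^2\le\max_{0\le t\le2}t(1-t/2)^{2\nu}\,\langle D_0v,v\rangle\le\frac{\|v\|_A^2}{e\nu}.$$
This is the stated bound on $\rho=\|E^*\|_A^2$. ∎

### 4.2 Lower bound

We now admit every prolongation, including dense and arbitrarily scaled ones.

**Theorem 4.2.** *Let $\lambda\ge9$ be an integer and $d=\lambda^n$. Let $\Omega_1,\dots,\Omega_d$ be the residue classes modulo $\lambda\mathbb Z^n$, and let $\mathcal I=\{1,\kappa\}^d$. Let $0<\varepsilon<1$ and $s\ge\max\{\lambda,12n/\varepsilon\}$. Suppose that*
$$N_1\le(1-\varepsilon)N\qquad\text{and}\qquad\rho(p)\le1-C\nu/\kappa\quad\text{for all }p\in\mathcal I.$$
*Then $\operatorname{rk}(P_1)\ge2$ and*
$$\operatorname{rk}(P_1)\ge\frac{c\,\varepsilon^2d}{\log\big(2\min\{N/(\varepsilon d),\,\chi\}\big)},\qquad\text{where }\chi:=\max_{p\in\mathcal I}\operatorname{cond}_2P_1(p).$$

*Proof.* We show that exponentially many of the coarse spaces are far apart, and that a family of small rank cannot contain so many.

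*Step 1: random coefficients.* Let $\xi:\mathbb Z^n\to\{0,1\}$ be $\lambda$-periodic, with independent uniform values on the $d$ residue classes. Declare $x$ high if $\xi_x=1$ or if $\xi$ vanishes on $\{x\}^+$. This defines a parameter $p(\xi)\in\mathcal I$. Every set $\{x\}^+$ contains a high point, so
$$D_0\ge(\kappa/2)\,\mathrm{Id}. \tag{4}$$

With the coordinate vectors $e_1,\dots,e_n$, define
$$Y_x:=\{x-2e_1\}\cup\{x-2e_1\pm e_i:2\le i\le n\},\qquad \tilde Y_x:=Y_x\cup\{x-e_1\}.$$
Both sets are connected, and
$$\mathbf 1_{\tilde Y_x^+}-\mathbf 1_{Y_x^+}=\mathbf 1_x. \tag{5}$$
Call $x\in G_0$ *inner* if $\tilde Y_x^+\subset G_0$. At most $6ns^{n-1}\le\varepsilon N/2$ points are not inner.

Let $Y$ be one of the sets $Y_x,\tilde Y_x$ with $x$ inner. We say that $Y$ *occurs* if $\xi=1$ at $\ell^1$-distance $0$ and $3$ from $Y$, and $\xi=0$ at distance $1$ and $2$. These conditions concern a bounded number of points, which are distinct modulo $\lambda$. Thus $Y$ occurs with probability at least $c$.

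A point at distance $2$ from $Y$ has a neighbor at distance $3$, obtained by moving away from $Y$ in the direction $\pm e_1$. Hence, if $Y$ occurs, no point at distance $1$ or $2$ is high, and $Y^+$ is a cluster. Let $\Pi(\xi)$ be the orthogonal projection onto the span of the indicator vectors of all clusters obtained in this way.

*Step 2: a consequence of convergence.* Let $Q(\xi)$ be the orthogonal projection onto $\ker P_1(p(\xi))^T$. Its rank is $\bar N:=N-N_1\ge\varepsilon N$. For $g$ in this kernel, apply Lemma 3.2(a) with $\ell=1$ and $z=\Pi(\xi)g$. By (2) and (4),
$$|\Pi(\xi)g|^2\le\frac{32n\nu}{\kappa(1-\rho)}\,|g|^2.$$
With the constant $C$ of the theorem, we obtain the Frobenius norm bound
$$\|Q(\xi)\Pi(\xi)\|_F^2\le(32n/C)\,\bar N. \tag{6}$$

*Step 3: a fixed coarse space rarely satisfies (6).* Let $Q$ be any orthogonal projection of rank $\bar N$. Since clusters are disjoint,
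$$\|Q\Pi(\xi)\|_F^2=\sum_{Y\text{ occurs}}\frac{|Q\mathbf 1_{Y^+}|^2}{\#Y^+}.$$
By (5), the expectation of this sum is at least
$$c\sum_{x\text{ inner}}|Q\mathbf 1_x|^2\ge c(\bar N-\varepsilon N/2)\ge c_0\bar N.$$
Each summand lies in $[0,1]$, and changing one of the $d$ bits affects at most $C_1N/d$ summands.

McDiarmid's inequality [12] states that a function of $d$ independent variables, which changes by at most $b$ when one variable changes, falls below its mean by at least $\tau$ with probability at most $\exp(-2\tau^2/(db^2))$. It gives
$$\mathbb P\big(\|Q\Pi(\xi)\|_F^2\le c_0\bar N/2\big)\le\exp(-c_1\varepsilon^2d). \tag{7}$$
We may assume $c_1\le c_0/32$, and we fix the constant of the theorem as $C:=256n/c_0$.

Put $t:=\lceil\exp(c_1\varepsilon^2d)\rceil\ge2$. By (7) and the union bound, we can successively choose $\xi^1,\dots,\xi^t$ such that, with $Q_i=Q(\xi^i)$ and $\Pi_i=\Pi(\xi^i)$,
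$$\|Q_i\Pi_j\|_F^2>c_0\bar N/2\qquad(i<j).$$
On the other hand, (6) gives $\|Q_j\Pi_j\|_F^2\le c_0\bar N/8$. The triangle inequality yields
$$\|Q_i-Q_j\|_F^2\ge c_0\bar N/8\qquad(i\ne j). \tag{8}$$

*Step 4: counting minors.* Let $r=\operatorname{rk}(P_1)$ and write $P_1(p)=\sum_{\alpha=1}^rf_\alpha(p)P^{(\alpha)}$. The vector of all $N_1\times N_1$ minors of $P_1(p)$ is a homogeneous polynomial of degree $N_1$ in $f_1(p),\dots,f_r(p)$. These vectors therefore span a space of dimension at most $\binom{N_1+r-1}{r-1}$. A dimension count of this kind is used for zero patterns of polynomials in [13].

Let $w_i$ be the normalized vector of minors for $p(\xi^i)$. Let $\theta_1,\dots,\theta_{N_1}$ be the principal angles between the coarse spaces for $\xi^i$ and $\xi^j$, where $i\ne j$. Then $\|Q_i-Q_j\|_F^2=2\sum_k\sin^2\theta_k$. The Cauchy–Binet formula and (8) give
$$|\langle w_i,w_j\rangle|=\prod_k\cos\theta_k\le\exp\Big(-\frac12\sum_k\sin^2\theta_k\Big)\le\exp(-c_0\bar N/32)<\frac1{t-1},$$
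where we used $\bar N\ge\varepsilon d$. The Gram matrix of $w_1,\dots,w_t$ is thus strictly diagonally dominant, and these vectors are linearly independent. Consequently
$$t\le\binom{N_1+r-1}{r-1}\le(e+eN/r)^r.$$

The first inequality gives $r\ge2$. We also obtain $r\log(e+eN/r)\ge a:=c_1\varepsilon^2d$. Put $\Lambda:=\log(e+eN/a)\ge1$. The left side increases with $r$, and at $r=a/(4\Lambda)$ it is at most $a(\Lambda+\log4\Lambda)/(4\Lambda)<a$. Hence
$$r\ge\frac a{4\Lambda}\ge\frac{c\,\varepsilon^2d}{\log(2N/(\varepsilon d))}.$$

*Step 5: the bound in terms of $\chi$.* Scale $P_1(p(\xi^i))$ to a matrix $B_i$ of spectral norm one. A unit vector in the range of $B_j$ has the form $B_jv$ with $|v|\le\chi$. Its distance from the range of $B_i$ is at most $\chi\|B_i-B_j\|_2$.

At most $\bar N$ principal angles are nonzero, so by (8) the largest has sine at least $\sqrt{c_0}/4$. Thus $\|B_i-B_j\|_2\ge\sqrt{c_0}/(4\chi)$ for $i\ne j$. The $B_i$ lie in the unit ball of an $r$-dimensional normed space. Comparing volumes gives $t\le(1+8\chi/\sqrt{c_0})^r$, which proves the remaining bound. ∎

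Fix $\varepsilon\le1/(2n+1)$ and let $\kappa\ge2C\nu$. For $s=\lambda\to\infty$, Theorems 4.1 and 4.2 show that the smallest rank of a robust prolongation is of exact order $d$. The same holds on arbitrarily fine grids if the contrast is fixed and the condition number is bounded as in Theorem 4.1. Moreover, already for $d=9^n$, a robust prolongation of rank one can remove only $o(N)$ unknowns.

**Remark 4.3.** The subdomains in Theorem 4.2 touch each other. Suppose instead that $\sigma=1$ on $\Omega_0$ and that the separation assumption of [11] holds on the finest grid:
$$\operatorname{diag}(A^{(\mu)})\operatorname{diag}(A^{(\mu')})=0\qquad(1\le\mu<\mu'\le d). \tag{9}$$
Then rank one suffices for a single step. Take $F$ as in Theorem 4.1. Let each $x\in F$ copy its value along an edge that has an endpoint outside $\Omega_0$, or along any edge if there is no such edge. For every $p$ this edge has weight at least $A_{xx}/(4n)$. The interpolation error $u_0$ of $u$ therefore satisfies $\|u_0\|_A^2=\langle D_0u_0,u_0\rangle\le4n\|u\|_A^2$. Lemma 3.2(b) applies with $L=1$, $\omega_0=1/2$ and $K=16n+2$.

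## 5 Rank of a hierarchy of prolongations

From now on $n=2$, and $c,C$ denote positive absolute constants. We use the standard coarse grids $G_j:=G_0\cap2^j\mathbb Z^2$.

**Definition 5.1 (Nine-point prolongation).** We call $P_j(p)\in\mathbb R^{G_{j-1}\times G_j}$ a *nine-point prolongation* if $P_j(p)[x,y]=0$ whenever $|x-y|_\infty>2^{j-1}$.

This is the sparsity pattern of bilinear interpolation and of the operator-dependent prolongations in [1, 4, 18]. The nonzero entries may be arbitrary functions of $p$. We require neither positivity nor normalization.

### 5.1 Geometry

Fix integers $k\ge1$ and $q\ge0$. Let $\mathcal S$ be the collection of subsets of $\{1,\dots,k\}$ with at most $2^q$ elements, and put
$$d:=2k,\qquad m:=\#\mathcal S,\qquad \ell:=2q+4,\qquad H:=2^\ell=4^{q+2}.$$
The parameters are $p_{i,\beta}\in\{1,\kappa\}$ for $1\le i\le k$ and $\beta\in\{0,1\}$, so $\mathcal I=\{1,\kappa\}^d$. Let $s+1$ be any multiple of $H$ with $s+1\ge8H(\lceil\sqrt m\rceil+1)$.

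For each $S\in\mathcal S$ we build one *network*. Its origin is an interior point of $8H\mathbb Z^2$, and different networks have different origins. The construction embeds the classical series-parallel switching circuit for parity, cf. [15], in a way that fits the coarse grids.

We define graphs $\Gamma_{q+2},\dots,\Gamma_1$, where $\Gamma_i$ consists of edges of the lattice $4^i\mathbb Z^2$. Each edge is either a *wire* or a horizontal *switch*.

Relative to the origin of each network, $\Gamma_{q+2}$ contains a switch from $a=(0,0)$ to $b=(H,0)$. It also contains four wires, which run from the *corners* $(0,\pm H)$ and $(H,\pm H)$ to $(0,\pm2H)$ and $(H,\pm2H)$, respectively.

To pass from $\Gamma_{i+1}$ to $\Gamma_i$, divide each wire into four wires. Replace each switch by the following graph, drawn in units of $4^i$ with origin at the left endpoint. Double lines are switches, and single lines are wires.

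```
                     (2,2)
                       |
          (1,1)======(2,1)======(3,1)
            |                     |
 (0,0)----(1,0)                 (3,0)----(4,0)
            |                     |
          (1,-1)=====(2,-1)=====(3,-1)
                       |
                     (2,-2)
```

We call $(2,\pm2)$ the *tips*. The four new switches receive labels as follows.

- In the first replacement for $S$, the upper switches have labels $(S,1),(S,0)$ from left to right. The lower switches have labels $(S,0),(S,1)$.
- To replace a switch with label $(U,\beta)$, split $U$ into two possibly empty sets $U',U''$ of size at most $\lceil\#U/2\rceil$. The upper switches receive $(U',0),(U'',\beta)$. The lower switches receive $(U',1),(U'',1-\beta)$.

The tips of the first replacement are $t=(H/2,H/2)$ and $t'=(H/2,-H/2)$. In $\Gamma_1$ every label has $\#U\le1$.

New switches have odd ordinate in their own lattice units, so two switches in the same column are at least two units apart. A replacement extends vertically by half a unit of the old lattice. Hence the replacements of different edges meet only in old vertices, and no new vertex of $\Gamma_i$ belongs to $4^{i+1}\mathbb Z^2$.

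The coefficient is given by

- $\sigma=\kappa$ at the vertices of $\Gamma_1$, and at the midpoints of its wires and of its switches with label $(\emptyset,0)$;
- $\sigma=p_{i,\beta}$ at the midpoints of its switches with label $(\{i\},\beta)$;
- $\sigma=1$ elsewhere.

The points where $\sigma$ depends on $p$ have mutual distance at least $4$, so (9) holds. Each entry of $D_0(p)^{-1}$ depends on at most one two-valued parameter and is therefore affine on $\mathcal I$. Thus both $A$ and the exact inverse diagonal $D_0^{-1}$ have CP rank at most $d+1$.

For $\xi\in\{0,1\}^k$, define $p(\xi)\in\mathcal I$ by $p_{i,\beta}=\kappa$ if and only if $\xi_i=\beta$. Write $\xi(U):=\sum_{i\in U}\xi_i\bmod2$.

**Lemma 5.2.** *Let $p\in\mathcal I$.*

(a) *Every cluster belongs to one network, lies in $G_0$ and has at most $CH^2$ points.*

(b) *For every cluster $Z$ and every $j<\ell$, at least one of the following holds: the set $Z\cap G_j$ is a single point, or each point of $Z\cap G_j$ is within $\ell^\infty$-distance $2^j$ of a point of $Z\cap G_{j+1}$.*

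(c) *Let $p=p(\xi)$. In the network of $S$, the points $a,b$ and the four corners lie in six different clusters. If $\xi(S)=1$, then $t$ lies in the cluster of $a$ and $t'$ in that of $b$. If $\xi(S)=0$, the two tips are exchanged.*

*Proof.* All high points lie in $2\mathbb Z^2$, and none is congruent to $(2,2)$ modulo $4$. Two high points therefore have a common neighbor exactly if one is the midpoint and the other an endpoint of an edge of $\Gamma_1$. Hence the clusters correspond to the components of $\Gamma_1$ after the edges whose midpoints are not high have been deleted. Each network lies in $[0,H]\times[-2H,2H]$ relative to its origin. This proves (a).

For (b) with $j=0$, every point of a cluster is within distance $1$ of a high point of that cluster. For $j=1$, every high midpoint is at distance $2$ from a vertex in the same cluster.

Now let $1\le i\le q+1$. The points of $Z\cap G_{2i}$ are vertices of $\Gamma_i$. In the picture, wires join $(1,0)$ and $(1,\pm1)$ to $(0,0)$. They also join $(3,0)$ and $(3,\pm1)$ to $(4,0)$, and $(2,\pm1)$ to $(2,\pm2)$. A quarter point of a divided wire is joined to the nearer endpoint. This proves (b) for $j=2i$.

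A point of $Z\cap(G_{2i+1}\setminus G_{2i+2})$ is the middle of a divided wire or a tip. In the first case it is joined to both endpoints. A tip is at $\ell^\infty$-distance $2^{2i+1}$ from both endpoints of the replaced switch. If $Z$ contains neither endpoint, its only vertices in $\Gamma_i$ are the tip and the adjacent vertex $(2,\pm1)$. Then $Z\cap G_{2i+1}$ is a single point. This proves (b) for $j=2i+1$.

For (c), induction over the replacements shows that a switch with label $(U,\beta)$ connects its endpoints exactly if $\xi(U)=\beta$. In the first replacement, exactly one upper and one lower switch conduct, and they join the tips to $a$ and $b$ as stated. The four corner wires are separate components. ∎

### 5.2 Convergence

We first show that the sparsity pattern does not prevent robust convergence for this geometry.

**Theorem 5.3.** *For the geometry of Section 5.1 there are nine-point prolongations $P_1,\dots,P_\ell$ of CP rank at most $m^3$ such that the V-cycle with $L=\ell$ and $\omega_j=1/2$ satisfies*
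$$\rho(p)\le1-cH^{-10}\qquad\text{for all }p\in\mathcal I.$$
*The bound is independent of $\kappa$, $N$ and $\nu$.*

*Proof.* Assign to each $x\in G_j$ a *parent* in $G_{j+1}$ within $\ell^\infty$-distance $2^j$. Choose it in the cluster of $x$ whenever this is possible, and break ties lexicographically. A point of $G_{j+1}$ is its own parent. Set $P_{j+1}[x,y]=1$ if $y$ is the parent of $x$, and set the other entries to zero.

These are nine-point prolongations of full column rank. The function $\varphi_{j,y}$ is the indicator of the *aggregate* of all points whose ancestor on level $j$ is $y$. An aggregate has at most $4H^2$ points. The matrices $A_j$ are diagonally dominant, so $\omega_j=1/2$ is admissible.

Each entry of $P_j$ depends only on the $2\,\#S$ parameters of one network. It is therefore a linear combination of the $4^{\#S}\le m^2$ indicator functions of their possible values, each of which is a product of univariate functions. There are $m$ networks, so the CP rank is at most $m^3$.

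By Lemma 5.2(b) and induction on $j$, every cluster $Z$ has the following property.

($*$) If $Z\cap G_j\ne\emptyset$, the ancestors on level $j$ of the points of $Z$ lie in $Z$. Otherwise all points of $Z$ have the same ancestor on level $j$.

Given $u$, let $\bar u$ arise by replacing $u$ on each cluster by its mean there. Summation along paths of strong edges and Lemma 5.2(a) give $\kappa|u-\bar u|^2\le CH^4\|u\|_A^2$. Since $A\le2D_0\le8\kappa\,\mathrm{Id}$,
$$\langle D_0(u-\bar u),u-\bar u\rangle+\|\bar u\|_A^2\le CH^4\|u\|_A^2. \tag{10}$$
Moreover, any map $x\mapsto x'$ between grid points with $|x-x'|_\infty\le H$ satisfies
$$\sum_x(\bar u_x-\bar u_{x'})^2\le CH^3\|\bar u\|_A^2. \tag{11}$$
Indeed, shortest grid paths from $x$ to $x'$ have length at most $2H$, each edge lies on at most $CH^2$ of them, and all edge weights are at least $1$.

Let $v_j$ be the restriction of $\bar u$ to $G_j$. Put $u_j:=v_j-P_{j+1}v_{j+1}$ for $j<\ell$, and $u_\ell:=v_\ell$. Then $\bar u=\sum_j\Phi_ju_j$.

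Suppose that $j<\ell$ and $u_j(y)\ne0$. Then $y$ and its parent do not lie in a common cluster. By Lemma 5.2(b), either $y$ lies in no cluster or it is the only point of its cluster in $G_j$. In both cases ($*$) shows that every cluster meeting the aggregate of $y$ is contained in that aggregate. By (2), $D_j[y,y]\le32H^2$. Together with (10) and (11), this gives
$$\langle D_ju_j,u_j\rangle\le CH^9\|u\|_A^2\qquad(j<\ell).$$

By ($*$), the function $\Phi_\ell u_\ell-\bar u$ is constant on every cluster. Hence (2), (10) and (11) give $\|\Phi_\ell u_\ell\|_A^2\le CH^7\|u\|_A^2$.

Finally, add $u-\bar u$ to $u_0$. Lemma 3.2(b) applies with $K\le C\ell H^9$, and $\ell(\ell+1)^2\le CH$. ∎

### 5.3 Lower bound

We use the following theorem of Forster [8]. If $\Sigma\in\{-1,1\}^{m\times m'}$ and a real matrix $B$ satisfies $B_{ij}\Sigma_{ij}>0$ for all $i,j$, then
$$\operatorname{rank}B\ge\sqrt{mm'}\,/\,\|\Sigma\|_2. \tag{12}$$

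**Theorem 5.4.** *For the geometry of Section 5.1, let $L\ge\ell$ and let $P_1,\dots,P_\ell$ be nine-point prolongations. Suppose that*
$$\rho(p)\le1-C\nu H^5/\kappa\qquad\text{for all }p\in\mathcal I,$$
*with a sufficiently large absolute constant $C$. Then $\operatorname{rk}(P_\ell)\ge m^{1/8}$.*

*Proof.* Fix $S\in\mathcal S$ and $p=p(\xi)$. In the network of $S$, let $X_c\subset G_\ell$ consist of $a$, $b$ and the four corners. Put $X:=X_c\cup\{t,t'\}\subset G_{\ell-1}$. For $y\in X_c$ let $z_y$ be the indicator of the cluster of $y$.

*Step 1: the coarse space approximates the six clusters on $X$.* The nine-point pattern implies that, for $x,y\in G_j$,
$$\varphi_{j,y}(x)=\begin{cases}\pi_j(x)&\text{if }x=y,\\0&\text{otherwise,}\end{cases}\qquad\text{where }\pi_j(x):=\prod_{i=1}^jP_i[x,x]. \tag{13}$$

The cluster of each $x\in X$ contains a second point of $G_{\ell-1}$. For $a,b,t,t'$ this follows from Lemma 5.2(c), and for a corner we take the other end of its wire. For $j<\ell$ the function $\varphi_{j,x}$ vanishes at that second point. Summation along a path of strong edges gives
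$$\varphi_{j,x}(x)^2\le CH^2\kappa^{-1}\langle A\varphi_{j,x},\varphi_{j,x}\rangle.$$

Let $g$ be supported in $X$ with $\Phi_\ell^Tg=0$. By (2), $\langle Az_y,z_y\rangle\le CH^2$. Lemma 3.2(a) and (13) now yield
$$\langle g,z_y\rangle^2\le\frac{C'\nu\ell H^4}{\kappa(1-\rho)}\,|g|^2\le\frac{|g|^2}{400},$$
where $C'$ is absolute and the last step holds if the constant in the theorem is large enough.

Only the six functions $\varphi_{\ell,y}$ with $y\in X_c$ can be nonzero on $X$. Let $\Psi\in\mathbb R^{X\times X_c}$ contain their values. By the preceding estimate, each $z_y|_X$ has distance at most $1/20$ from the range of $\Psi$.

*Step 2: the interpolation weights at the tips.* Split the rows into $X_c$ and $\{t,t'\}$. Step 1 provides a $6\times6$ matrix $V$ such that
$$\Psi V=\begin{pmatrix}\Delta\\ \Psi_2\end{pmatrix}V=\begin{pmatrix}\mathrm{Id}+E_1\\ J+E_2\end{pmatrix},\qquad\|E_1\|_2,\ \|E_2\|_2\le\frac{\sqrt6}{20}<\frac18.$$
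Here $\Delta=\operatorname{diag}(\pi_\ell(y))$ and $J[x,y]=z_y(x)$, so that $\|J\|_2=1$. In particular $\Delta$ is invertible. The matrix $W:=\Psi_2\Delta^{-1}=(J+E_2)(\mathrm{Id}+E_1)^{-1}$ satisfies
$$\|W-J\|_2=\|(E_2-JE_1)(\mathrm{Id}+E_1)^{-1}\|_2\le\frac27<\frac12.$$

If $\xi(S)=1$, Lemma 5.2(c) gives
$$|W[t,a]\,W[t',b]|>\tfrac14>|W[t,b]\,W[t',a]|.$$
If $\xi(S)=0$, the two products are exchanged.

*Step 3: removing the scaling.* For a tip $x$, (13) gives
$$W[x,y]=\pi_{\ell-1}(x)\,P_\ell[x,y]\,/\,\pi_\ell(y).$$
Both products in Step 2 contain the same factor $\pi_{\ell-1}(t)\pi_{\ell-1}(t')/(\pi_\ell(a)\pi_\ell(b))$. This factor is nonzero because one of the products is nonzero. Consequently
$$B[S,\xi]:=\big(P_\ell[t,a]\,P_\ell[t',b]\big)^2-\big(P_\ell[t,b]\,P_\ell[t',a]\big)^2$$
is nonzero and has sign $\Sigma[S,\xi]:=-(-1)^{\xi(S)}$. In this formula the points belong to the network of $S$, and $P_\ell$ is evaluated at $p(\xi)$.

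The entries of $P_\ell$ lie in a space of functions of dimension $r=\operatorname{rk}(P_\ell)$. Every row of $B$ is a linear combination of products of four such functions, so $\operatorname{rank}B\le r^4$. The rows of the $m\times2^k$ matrix $\Sigma$ are orthogonal, so $\|\Sigma\|_2=2^{k/2}$. By (12), $r^4\ge\sqrt m$. ∎

For $\kappa\ge C\nu H^{15}$, the smallest rank of a nine-point hierarchy that attains the bound of Theorem 5.3 thus lies between $m^{1/8}$ and $m^3$. For fixed $q$ that convergence bound is also independent of $d$, while $m$ grows like $d^{2^q}$. The exponent in the lower bound therefore doubles with every two additional levels.

**Corollary 5.5.** *For every even $d\ge2$ and every $\kappa>1$ there are two-dimensional model problems with $\mathcal I=\{1,\kappa\}^d$, and a number $\ell\le2\log_2d+4$ of standard coarsening steps, with the following properties. The grid can be chosen with $N\le Cd^42^{d/2}$ points or arbitrarily large.*

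1. *The operator and its inverse diagonal have CP rank at most $d+1$, and (9) holds.*
2. *Some nine-point prolongations give $\max_p\rho(p)\le1-cd^{-20}$.*
3. *All nine-point prolongations of rank less than $2^{d/16}$ give $\max_p\rho(p)>1-C\nu d^{10}/\kappa$.*

*Proof.* Choose $q=\lceil\log_2k\rceil$. Then $m=2^{d/2}$ and $H\le16d^2$. Apply Theorems 5.3 and 5.4. ∎

Both lower bounds concern the worst parameter value and coefficients that the coarse grids do not resolve. They do not conflict with the experiments in [11], where the contrast is small and the inclusions are aligned with the coarsest grid.

Two questions remain open. We do not know whether the exponential bound persists for wider stencils or for coarse grids that depend on $p$. We also do not know whether the logarithm in Theorem 4.2 is needed for ill-conditioned prolongations on grids with $N\gg d$.

To summarize, one robust coarsening step that removes a small fixed fraction of the unknowns costs rank $\Theta(d)$ in the worst case. With standard coarsening and nine-point prolongations, $O(\log d)$ robust steps can cost rank $2^{\Theta(d)}$, even when the operator and the finest smoother have rank linear in $d$.
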